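# On the Oracle Property in Semiparametric Spatial Regression Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorem of Wang and Wang (2021) that doubly penalized least squares has the "oracle" property in partially linear spatial models. The proof rests on one scalar estimate: at each fixed parameter value, the profiled criterion differs from the least squares criterion of an ordinary linear model by $o_P(n^{1/2})$. Both criteria are quadratic, so the limits of the score and the Hessian follow together by comparing coefficients. No convergence result for the fitted surface is needed, and empirical and theoretical norms are never compared. The only result imported from spline theory is the classical deterministic approximation bound. We also correct a normalizing constant, and show by examples that two conditions used tacitly in the original proof cannot be omitted. The proofs occupy three short appendixes.

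*Key words and phrases:* Bivariate splines, Oracle property, Partially linear models, Profile least squares, SCAD.

## 1. Introduction

A response recorded across a geographic region often depends on location as well as on many covariates, only some of which matter. A convenient description of such data is the partially linear spatial model
$$
Y_i=\mathbf Z_i^\top\boldsymbol\beta_0+\alpha_0(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$
Here $\mathbf Z_i\in\mathbb R^p$ with $p$ fixed, $\mathbf X_i$ lies in a bounded polygonal domain $\Omega\subset\mathbb R^2$, and $\alpha_0$ is an unknown smooth surface. The triples $(\mathbf Z_i,\mathbf X_i,\epsilon_i)$ are i.i.d. The error $\epsilon_i$ is independent of $(\mathbf Z_i,\mathbf X_i)$ and has mean zero and variance $\sigma^2<\infty$.

Spline methods for partially linear models fall into two groups. The first projects onto a finite-dimensional space; see Donald and Newey (1994), Cattaneo, Jansson and Newey (2018) and, for variable selection, Xie and Huang (2009). The second adds a roughness penalty; see Heckman (1986), Holland (2017) and, for variable selection, Ni, Zhang and Zhang (2009) and Cheng, Zhang and Shang (2015). For irregular planar domains, Lai and Wang (2013) and Wang et al. (2020) developed penalized splines over triangulations. Wang and Wang (2021), abbreviated WW below, combined these splines with the SCAD penalty of Fan and Li (2001) and established the oracle property.

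The proof in WW studies the spline fits to $\alpha_0$ and to each covariate. It draws on (i) a uniform comparison of empirical and theoretical inner products over the spline space, (ii) a supremum-norm error bound for penalized spline fits, and (iii) several lemmas of Wang et al. (2020) on the smoothed covariates. It then treats the bias, the Hessian and the conditional variance in turn, and applies a central limit theorem with data-dependent weights. We replace all of this by a three-term identity for the *value* of the criterion. The only limit theorems we use are the i.i.d. law of large numbers and central limit theorem.

The closest earlier argument, and the most economical one we know, is that of Donald and Newey (1994) and Cattaneo et al. (2018). We take from it the use of traces and best approximations to bound quadratic forms. That argument concerns projections, so it does not cover a roughness penalty. It allows more basis functions than are needed here, and it analyzes the Hessian and each part of the score separately. Our observation is that, with $o(n^{1/2})$ basis functions, one scalar bound does all of this work, with or without a penalty.

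Other ingredients are also borrowed. Centering the covariates at their conditional means goes back at least to Robinson (1988) and Speckman (1988). Working with values of a criterion in place of its derivatives is in the spirit of Pollard (1991) and Murphy and van der Vaart (2000). The treatment of the shrinkage penalty is a shortened form of the argument of Fan and Li (2001).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 contains two examples concerning the hypotheses, which play no part in the proofs. Section 5 concludes. The complete proofs are in Appendixes A–C.

## 2. Methodology

Let $\triangle$ be a triangulation of $\Omega$ with $K$ triangles. A triangle $\tau$ has longest edge $|\tau|$ and inradius $\rho_\tau$, and we put $|\triangle|=\max_\tau|\tau|$. The triangulation and the tuning parameters $\lambda_1,\lambda_2>0$ are nonrandom and may depend on $n$.

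### 2.1. Penalized spline estimators

Fix $r\ge1$ and $d=3r+2$. Let $\mathbb S$ consist of the $C^r$ functions on $\Omega$ that are polynomials of degree at most $d$ on each triangle. Then $\dim\mathbb S\le JK$, where $J=\binom{d+2}{2}$. The roughness of $s\in\mathbb S$ is
$$
\mathcal E(s)=\int_\Omega\big(s_{x_1x_1}^2+2s_{x_1x_2}^2+s_{x_2x_2}^2\big)\,d\mathbf x .
$$
Choose any basis of $\mathbb S$. Let $\boldsymbol\Phi$ be its evaluation matrix at the locations, and let $\mathbf D$ be the matrix of $\mathcal E$ in this basis. With $+$ denoting the Moore–Penrose inverse, set
$$
\mathbf H=\boldsymbol\Phi(\boldsymbol\Phi^\top\boldsymbol\Phi+\lambda_1\mathbf D)^{+}\boldsymbol\Phi^\top,\qquad \mathbf M=\mathbf I-\mathbf H .
$$
The matrix $\mathbf H$ is the smoother $\mathbf H_{\mathbf B}(\lambda_1)$ of WW. It is symmetric and depends on the data only through the locations. Completing the square gives, for every $\mathbf w\in\mathbb R^n$,
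$$
\mathbf w^\top\mathbf M\mathbf w=\min_{s\in\mathbb S}\Big[\sum_{i=1}^n\{w_i-s(\mathbf X_i)\}^2+\lambda_1\mathcal E(s)\Big]. \tag{2.1}
$$
The minimum is nonnegative, and taking $s=0$ shows that it is at most $\|\mathbf w\|^2$. Hence
$$
\mathbf 0\preceq\mathbf M\preceq\mathbf I,\qquad \mathbf 0\preceq\mathbf H\preceq\mathbf I,\qquad \operatorname{tr}\mathbf H\le\operatorname{rank}\mathbf H\le JK. \tag{2.2}
$$

### 2.2. Doubly penalized spline estimators

Let $\mathbf Y$ and $\boldsymbol\epsilon$ be the vectors of responses and errors, and let $\mathbf Z$ have rows $\mathbf Z_i^\top$. The profiled criterion and its penalized version are
$$
L(\boldsymbol\beta)=\tfrac12(\mathbf Y-\mathbf Z\boldsymbol\beta)^\top\mathbf M(\mathbf Y-\mathbf Z\boldsymbol\beta),\qquad
R(\boldsymbol\beta)=L(\boldsymbol\beta)+n\sum_{j=1}^p p_{\lambda_2}(|\beta_j|).
$$
With $\mathbf G_n=n^{-1}\mathbf Z^\top\mathbf M\mathbf Z$ and $\mathbf S_n=n^{-1}\mathbf Z^\top\mathbf M(\mathbf Y-\mathbf Z\boldsymbol\beta_0)$, we have exactly
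$$
L(\boldsymbol\beta_0+\mathbf u)=L(\boldsymbol\beta_0)+n\big(\tfrac12\mathbf u^\top\mathbf G_n\mathbf u-\mathbf S_n^\top\mathbf u\big). \tag{2.3}
$$

WW use the SCAD penalty, given for a fixed $a>2$ by $p_{\lambda_2}(0)=0$ and
$$
p_{\lambda_2}'(t)=\min\{\lambda_2,\ (a\lambda_2-t)_+/(a-1)\},\qquad t>0 .
$$
Since their theorems are phrased in general notation, we also allow any continuous $p_{\lambda_2}\ge0$ that vanishes at $0$ and is differentiable on $(0,\infty)$. A *local solution* is an estimator that is a local minimizer of $R$ with probability tending to one.

## 3. Asymptotic Results

Write $|f|_{k,\infty}$ for the largest supremum norm on $\Omega$ of a $k$th order partial derivative of $f$, and $W^{k,\infty}(\Omega)$ for the usual Sobolev space. Define
$$
h_j(\mathbf x)=E(Z_{ij}\mid\mathbf X_i=\mathbf x),\qquad \mathbf U_i=\mathbf Z_i-E(\mathbf Z_i\mid\mathbf X_i),\qquad \boldsymbol\Sigma=E(\mathbf U_i\mathbf U_i^\top),
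$$
and let $\mathbf U$ have rows $\mathbf U_i^\top$.

Order the covariates so that the nonzero entries of $\boldsymbol\beta_0$ are its first $q$, forming the vector $\boldsymbol\beta_{10}$. Split any $\boldsymbol\beta$ accordingly into $\boldsymbol\beta_1\in\mathbb R^q$ and $\boldsymbol\beta_2\in\mathbb R^{p-q}$. Let $\boldsymbol\Sigma_s$ be the leading $q\times q$ block of $\boldsymbol\Sigma$, and put
$$
\boldsymbol\kappa_n=\{p_{\lambda_2}'(|\beta_{j0}|)\operatorname{sgn}\beta_{j0}\}_{j\le q},\qquad
\boldsymbol\Sigma_{\lambda_2}=\operatorname{diag}\{p_{\lambda_2}''(|\beta_{j0}|)\}_{j\le q},
$$
$$
a_n=\max_{j\le q}|p_{\lambda_2}'(|\beta_{j0}|)|,\qquad b_n=\max_{j\le q}|p_{\lambda_2}''(|\beta_{j0}|)|,\qquad \delta_n=n^{-1/2}+a_n .
$$

### 3.1. Assumptions

The following are the assumptions of WW, with their numbering.

**Assumption 1.** $\|\mathbf Z_i\|$ is bounded by a constant.

**Assumption 2.** $E\{(1,\mathbf Z_i^\top)^\top(1,\mathbf Z_i^\top)\mid\mathbf X_i\}\succeq c_0\mathbf I$ for a constant $c_0>0$.

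**Assumption 3.** $E\{\epsilon_i^2I(\epsilon_i>\eta)\}\to0$ as $\eta\to\infty$.

**Assumption 4.** $\alpha_0,h_1,\dots,h_p\in W^{\ell+1,\infty}(\Omega)$, where $\ell\ge2$ is an integer.

**Assumption 5.** $\mathbf X_i$ has a density lying between two positive constants on $\Omega$.

**Assumption 6.** $\max_{\tau\in\triangle}|\tau|/\rho_\tau\le\nu$ for a constant $\nu$.

**Assumption 7.** $K\asymp n^\gamma$, where $1/(\ell+1)\le\gamma\le1/3$.

**Assumption 8.** $\lambda_1=o(n^{1/2}/K)$.

The proof in WW uses two further conditions without listing them. We make them explicit, because the result is false if either is omitted (Section 4).

**Condition (M).** $n|\triangle|^{4(m+1)}\to0$, where $m=\min(\ell,d)$.

**Condition (P).** For each $j\le q$ and each fixed $C$, the derivative $p_{\lambda_2}''$ exists within distance $C\delta_n$ of $|\beta_{j0}|$ for large $n$, and equals $p_{\lambda_2}''(|\beta_{j0}|)+o(1)$ uniformly there.

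Condition (M) is what makes the bias term in (B.4) of WW negligible, and it is automatic in their intended setting. They call $\triangle$ quasi-uniform, which ordinarily means $|\triangle|\le\nu\min_\tau\rho_\tau$, and their approximation bound (B.2) presupposes $\ell\le d$. In that setting, comparing areas gives $|\triangle|^2=O(1/K)$, so Assumption 7 gives $n|\triangle|^{4(m+1)}=O(1/n)$.

Condition (P) is what justifies their Taylor expansions of the penalty. For SCAD it holds whenever $\limsup a\lambda_2<\min_{j\le q}|\beta_{j0}|$. In particular, it holds under the requirement $\lambda_2\to0$ of Fan and Li (2001).

### 3.2. Sampling properties for the penalized estimators

**Theorem 1.** *Let Assumptions 1–8, (M) and (P) hold, and let $a_n\to0$ and $b_n\to0$. Then some local solution satisfies $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2}+a_n)$.*

For SCAD this solution is $\sqrt n$-consistent. Indeed, for $j\le q$ and large $n$, the hypothesis $a_n\to0$ excludes $|\beta_{j0}|\le\lambda_2$, and $b_n\to0$ excludes $\lambda_2<|\beta_{j0}|<a\lambda_2$. Thus $a_n=0$ eventually.

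The next result is the main theorem of WW.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that*
$$
\sqrt n\,\lambda_2\to\infty,\qquad \liminf_{n\to\infty}\,\liminf_{t\downarrow0}\,p_{\lambda_2}'(t)/\lambda_2>0. \tag{3.1}
$$
*For the SCAD penalty, every $\sqrt n$-consistent local solution, including that of Theorem 1, satisfies $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and*
$$
\sqrt n\,(\boldsymbol\Sigma_s+\boldsymbol\Sigma_{\lambda_2})\Big\{\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}+(\boldsymbol\Sigma_s+\boldsymbol\Sigma_{\lambda_2})^{-1}\boldsymbol\kappa_n\Big\}\ \xrightarrow{d}\ N(\mathbf 0,\sigma^2\boldsymbol\Sigma_s). \tag{3.2}
$$
*For any other penalty for which the rate in Theorem 1 is $n^{-1/2}$, that is, $a_n=O(n^{-1/2})$, the solution in Theorem 1 can be chosen to have both properties.*

For SCAD, (3.2) says that $\sqrt n(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\xrightarrow{d}N(\mathbf 0,\sigma^2\boldsymbol\Sigma_s^{-1})$. WW print an extra factor $\sigma^{-2}$ in the definition of $\boldsymbol\Sigma_s$, which would make this covariance proportional to $\sigma^4$. That factor must be removed. Their own estimating equation (C.1) has the normalization used here.

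## 4. Examples

In both examples $\Omega$ is the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. The variables $\mathbf X_i$, $U_i$ and $\epsilon_i$ are independent, with $\mathbf X_i$ uniform on $\Omega$, $U_i$ uniform on $\{-1,1\}$ and $\epsilon_i$ standard normal. For a polynomial $f$, we take
$$
p=q=1,\qquad \beta_0=1,\qquad \alpha_0=f,\qquad Z_i=f(\mathbf X_i)+U_i,\qquad \lambda_1=1,
$$
with the SCAD penalty. The *regular mesh* divides $\Omega$ into $K=k^2$ translates of $\pm\Omega/k$. In every case below, Assumptions 1–8 and (3.1) hold, and $a_n=b_n=0$ for large $n$.

### 4.1. Example 1: Condition (M) cannot be omitted

Let $f(\mathbf x)=x_1^{d+1}$ and $\lambda_2=n^{-1/4}$, so that (P) holds. Write $\mathbf f=\{f(\mathbf X_i)\}_{i\le n}$. By (2.2) and second moments,
$$
nS_n=\mathbf f^\top\mathbf M\mathbf f+\mathbf U^\top\mathbf M\mathbf f+\mathbf Z^\top\mathbf M\boldsymbol\epsilon=\mathbf f^\top\mathbf M\mathbf f+O_P(\sqrt n),\qquad 0\le G_n\le4 .
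$$
A $\sqrt n$-consistent local solution would satisfy $S_n=G_n(\widehat\beta-1)$ with probability tending to one. Its existence would therefore force $\mathbf f^\top\mathbf M\mathbf f=O_P(\sqrt n)$. This can fail in two ways.

First, take the regular mesh with $\ell=2d+2$ and $\gamma=1/(2d+3)$. Within each triangle, group the observations by order of index into disjoint blocks of size $J+1$. There are at least $n/(J+1)-K$ full blocks. By rescaling, the residual sum of squares from fitting $f$ on a block by a polynomial of degree at most $d$ has the form $K^{-(d+1)}\eta$. Given the assignment of observations to triangles, the variables $\eta$ are bounded and i.i.d., with a law that does not depend on $n$. They are almost surely positive, because $f$ and the $J$ monomials of degree at most $d$ are linearly independent polynomials. By (2.1) and the law of large numbers, there is $c>0$ such that, with probability tending to one,
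$$
\mathbf f^\top\mathbf M\mathbf f\ge cnK^{-(d+1)}\asymp n^{(d+2)/(2d+3)}\gg\sqrt n .
$$

Second, take $\ell=2$ and $\gamma=1/3$. Cut $\Omega$ along the lines $x_1+x_2=2^{-j}$, $j=1,\dots,k$, and split each trapezoid by a diagonal. Only finitely many shapes occur, so Assumption 6 holds. The outermost triangles are never refined, however, and the blocks in one of them give $\mathbf f^\top\mathbf M\mathbf f\ge cn$ with probability tending to one.

In neither case does a $\sqrt n$-consistent local solution exist.

### 4.2. Example 2: Condition (P) cannot be omitted

Let $f=0$, and take the regular mesh with $\ell=2$ and $\gamma=1/3$, so that (M) holds. Put $a\lambda_2=1-1/n$. By (A.2) below, which does not involve the shrinkage penalty, $G_n\xrightarrow{P}1$ and $\sqrt nS_n\xrightarrow{d}\zeta\sim N(0,1)$. For any $\sqrt n$-consistent local solution, the first-order condition for $T_n=\sqrt n(\widehat\beta-1)$ gives
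$$
T_n+(-T_n)_+/(a-1)=\sqrt nS_n+o_P(1).
$$
Hence $T_n\xrightarrow{d}\zeta+\min(\zeta,0)/(a-2)$, which is not normal.

## 5. Concluding Remarks

The proof uses two properties of the smoother: its trace is $o(\sqrt n)$, and the penalized approximation error (2.1) is $o(\sqrt n)$ for linear combinations of $\alpha_0,h_1,\dots,h_p$. It therefore applies to any finite-dimensional space and nonnegative quadratic penalty with these properties. Assumptions 3 and 5 are never used. Given (M), Assumptions 7 and 8 can be relaxed to $K=o(\sqrt n)$ and $\lambda_1=o(\sqrt n)$.

The argument says nothing about the fitted surface. Its convergence rate, which WW quote from Wang et al. (2020), is a separate result and is not needed for the oracle property.

## Appendices

### A. Some Preliminary Results

We use the following deterministic approximation theorem, on which WW also rely. Derivatives of splines are taken triangle by triangle.

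**Lemma A.1** (Lai and Schumaker, 1998; see also Lai and Schumaker, 2007, Chapter 10). *Let $d\ge3r+2$ and $0\le m\le d$, and let $\triangle$ satisfy Assumption 6. For every $f\in W^{m+1,\infty}(\Omega)$ there is a $C^r$ spline $s$ of degree at most $d$ on $\triangle$ with*
$$
|f-s|_{k,\infty}\le C|\triangle|^{m+1-k}|f|_{m+1,\infty},\qquad 0\le k\le m,
$$
*where $C$ depends only on $d$, $\nu$ and $\Omega$.*

The next lemma contains the whole semiparametric part of the proof.

**Lemma A.2.** *Under Assumptions 1, 4, 6–8 and (M), for each fixed $\mathbf u\in\mathbb R^p$,*
$$
2L(\boldsymbol\beta_0+\mathbf u)=\|\boldsymbol\epsilon-\mathbf U\mathbf u\|^2+o_P(\sqrt n).
$$

*Proof.* Put $f=\alpha_0-\sum_ju_jh_j$, $\mathbf f=\{f(\mathbf X_i)\}_{i\le n}$ and $\mathbf v=\boldsymbol\epsilon-\mathbf U\mathbf u$. Then $\mathbf Y-\mathbf Z(\boldsymbol\beta_0+\mathbf u)=\mathbf f+\mathbf v$, so
$$
2L(\boldsymbol\beta_0+\mathbf u)-\|\mathbf v\|^2=\mathbf f^\top\mathbf M\mathbf f+2\,\mathbf f^\top\mathbf M\mathbf v-\mathbf v^\top\mathbf H\mathbf v. \tag{A.1}
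$$
Take $s$ from Lemma A.1 with $m=\min(\ell,d)\ge2$. The case $k=2$ gives $\mathcal E(s)=O(1)$. Inserting $s$ in (2.1) and using the case $k=0$, we obtain the nonrandom bound
$$
0\le\mathbf f^\top\mathbf M\mathbf f\le C'\big(n|\triangle|^{2(m+1)}+\lambda_1\big)=o(\sqrt n).
$$
Given the locations $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)$, the entries of $\mathbf v$ are independent and centered, with variances at most a constant $c$. Thus (2.2) yields
$$
E\{(\mathbf f^\top\mathbf M\mathbf v)^2\mid\mathbf X\}\le c\,\mathbf f^\top\mathbf M^2\mathbf f\le c\,\mathbf f^\top\mathbf M\mathbf f=o(\sqrt n),
$$
$$
E(\mathbf v^\top\mathbf H\mathbf v\mid\mathbf X)\le c\operatorname{tr}\mathbf H\le cJK=o(\sqrt n).
$$
Since $\mathbf v^\top\mathbf H\mathbf v\ge0$, Markov's inequality shows that each term on the right of (A.1) is $o_P(\sqrt n)$. ∎

The left side of (A.1) is a polynomial of degree at most two in $\mathbf u$. Its coefficients are fixed linear combinations of its values at the finitely many points $\mathbf 0$, $\pm\mathbf e_j$ and $\mathbf e_j+\mathbf e_k$, where the $\mathbf e_j$ are the coordinate vectors. Each coefficient is therefore $o_P(\sqrt n)$. By (2.3), this means
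$$
\mathbf G_n=\frac1n\sum_{i=1}^n\mathbf U_i\mathbf U_i^\top+o_P(n^{-1/2}),\qquad
\mathbf S_n=\frac1n\sum_{i=1}^n\mathbf U_i\epsilon_i+o_P(n^{-1/2}).
$$
The i.i.d. law of large numbers and central limit theorem now give
$$
\mathbf G_n\xrightarrow{P}\boldsymbol\Sigma,\qquad \sqrt n\,\mathbf S_n\xrightarrow{d}N(\mathbf 0,\sigma^2\boldsymbol\Sigma). \tag{A.2}
$$
Finally, apply Assumption 2 to the vector $(-\mathbf u^\top E(\mathbf Z_i\mid\mathbf X_i),\mathbf u^\top)^\top$. This gives $E\{(\mathbf u^\top\mathbf U_i)^2\mid\mathbf X_i\}\ge c_0\|\mathbf u\|^2$, so $\boldsymbol\Sigma\succeq c_0\mathbf I$.

### B. Proof of Theorem 1

Letting $C$ in (P) increase slowly enough, choose $r_n\to0$ with $r_n/\delta_n\to\infty$ such that (P) holds with $r_n$ in place of $C\delta_n$. Use Taylor's theorem and $b_n\to0$ for $j\le q$, and $p_{\lambda_2}\ge0=p_{\lambda_2}(0)$ for $j>q$. Uniformly on the ball $\|\mathbf u\|\le r_n$, this gives
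$$
\sum_{j=1}^p\{p_{\lambda_2}(|\beta_{j0}+u_j|)-p_{\lambda_2}(|\beta_{j0}|)\}\ge-\sqrt q\,a_n\|\mathbf u\|-o(1)\|\mathbf u\|^2 .
$$
By (2.3) and (A.2), with probability tending to one, every point of the ball satisfies
$$
n^{-1}\{R(\boldsymbol\beta_0+\mathbf u)-R(\boldsymbol\beta_0)\}\ge\tfrac{c_0}{4}\|\mathbf u\|^2-(\|\mathbf S_n\|+\sqrt q\,a_n)\|\mathbf u\| .
$$
Let $\widehat{\mathbf u}$ minimize the left side over the ball. The minimum is at most zero, so on this event
$$
\|\widehat{\mathbf u}\|\le 4c_0^{-1}(\|\mathbf S_n\|+\sqrt q\,a_n)=O_P(\delta_n)=o_P(r_n).
$$
Hence $\widehat{\mathbf u}$ is interior with probability tending to one, and $\widehat{\boldsymbol\beta}=\boldsymbol\beta_0+\widehat{\mathbf u}$ is the required local solution. ∎

### C. Proof of Theorem 2

For any $\sqrt n$-consistent $\widehat{\boldsymbol\beta}$, (2.3) and (A.2) give
$$
\boldsymbol\xi:=-n^{-1}\nabla L(\widehat{\boldsymbol\beta})=\mathbf S_n-\mathbf G_n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=O_P(n^{-1/2})=o_P(\lambda_2). \tag{C.1}
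$$
At a local minimizer of $R$,
$$
\xi_j=p_{\lambda_2}'(|\widehat\beta_j|)\operatorname{sgn}\widehat\beta_j\qquad\text{whenever }\widehat\beta_j\ne0. \tag{C.2}
$$

*Sparsity for SCAD.* Let $\widehat{\boldsymbol\beta}$ be a $\sqrt n$-consistent local solution. With probability tending to one, $|\widehat\beta_j|<\lambda_2$ and $|\xi_j|<\lambda_2$ for all $j>q$. If such a $\widehat\beta_j$ were nonzero, (C.2) would give $|\xi_j|=\lambda_2$. Therefore $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$.

*Sparsity for other penalties.* As in Fan and Lv (2011), first minimize over the true submodel. Appendix B, restricted to $\boldsymbol\beta_2=\mathbf 0$, gives a $\sqrt n$-consistent local solution $\widehat{\boldsymbol\beta}$ on that subspace. By (3.1), there is $c>0$ such that, for each large $n$, $p_{\lambda_2}(t)\ge c\lambda_2t$ for all sufficiently small $t\ge0$. By (C.1) and continuity, with probability tending to one, $\|\nabla L\|<nc\lambda_2$ in a neighborhood of $\widehat{\boldsymbol\beta}$. On a small enough ball about $\widehat{\boldsymbol\beta}$ we then have
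$$
R(\boldsymbol\beta_1,\boldsymbol\beta_2)\ge R(\boldsymbol\beta_1,\mathbf 0)\ge R(\widehat{\boldsymbol\beta}).
$$
So $\widehat{\boldsymbol\beta}$ is a local solution in $\mathbb R^p$, and $\widehat{\boldsymbol\beta}_2=\mathbf 0$.

*Normality.* In either case, for $j\le q$ the signs of $\widehat\beta_j$ and $\beta_{j0}$ agree with probability tending to one. By (C.2), (P) and the mean value theorem,
$$
\boldsymbol\xi_1=\boldsymbol\kappa_n+\boldsymbol\Sigma_{\lambda_2}(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})+o_P(n^{-1/2}).
$$
Substitute this into the first $q$ rows of (C.1), and use sparsity and $\mathbf G_n\xrightarrow{P}\boldsymbol\Sigma$. Writing $\mathbf S_{n,1}$ for the first $q$ entries of $\mathbf S_n$, we obtain
$$
(\boldsymbol\Sigma_s+\boldsymbol\Sigma_{\lambda_2})(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})+\boldsymbol\kappa_n=\mathbf S_{n,1}+o_P(n^{-1/2}).
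$$
The matrix on the left is invertible for large $n$, since $\boldsymbol\Sigma_s\succeq c_0\mathbf I$ and $b_n\to0$. Multiplying by $\sqrt n$ and applying (A.2) proves (3.2). ∎
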